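# BEYOND n-STEP QUADRATIC CONVERGENCE: A CHECKPOINTED POLAK-RIBIÈRE ALGORITHM WITH LINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A conjugate gradient algorithm stores only a few vectors, and it pays for this economy at every reinitialization. In $n$ steps it gathers enough information to invert the Hessian approximately. It uses this information once, to square the error, and then discards it. A method which retains all $n$ directions can use them repeatedly and so attain a higher order, but it needs as much storage as a matrix. In this paper we show that any fixed higher order can be obtained in little more than $n$ gradient evaluations, for large $n$, while the number of stored vectors remains independent of $n$.

We consider the problem

(1.1) $$\min\{f(z)\mid z\in\mathbb R^n\},$$

where $f$ is twice continuously differentiable and its Hessian $H(\cdot)$ satisfies, for some $0<m\le M$,

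(1.2) $$m\|y\|^2\le\langle y,H(z)y\rangle\le M\|y\|^2\quad\text{for all }y,z\in\mathbb R^n.$$

We denote the minimizer by $\hat z$. For results on the rate of convergence we also assume that, for some $L,\rho>0$,

(1.3) $$\|H(z)-H(z')\|\le L\|z-z'\|\quad\text{whenever }\|z-\hat z\|\le\rho,\ \|z'-\hat z\|\le\rho.$$

This holds whenever $f$ is three times continuously differentiable. The algorithm and the theorem from which we start are the following.

(1.4) **The Polak-Ribière Algorithm [2].**

*Step 0:* Choose $z_0$ and put $i=0$, $h_0=g_0=-\nabla f(z_0)$.

*Step 1:* Stop if $g_i=0$. Otherwise let $z_{i+1}$ minimize $f$ on the ray from $z_i$ in the direction $h_i$.

*Step 2:* Put $g_{i+1}=-\nabla f(z_{i+1})$ and $h_{i+1}=g_{i+1}+\|g_i\|^{-2}\langle g_{i+1}-g_i,g_{i+1}\rangle h_i$. Increase $i$ by one and return to Step 1. □

Klessig and Polak replaced the minimization in Step 1 by a truncated inner iteration. They showed that this preserves the rate found by Cohen [3] for exact searches.

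(1.5) **Theorem (Klessig-Polak [1]):** Let $f$ be three times continuously differentiable and satisfy (1.2). If the second implementation in [1], reinitialized every $v\ge n$ steps, generates an infinite sequence $\{z_i\}$, then for some $q$ and all large multiples $i$ of $v$,
$$\|z_{i+n}-\hat z\|\le q\|z_i-\hat z\|^2.\qquad\square$$

Later work established this rate under weaker smoothness and for other searches and direction formulas; see Lenard [4] and Li and Tian [5]. Nocedal [6] reports a refinement, due to Ritter, in which the right side becomes $o(\|z_i-\hat z\|^2)$. The exponent in all these results is 2.

To compare methods at equal cost, suppose that a cycle of at most $T$ gradient evaluations raises the error to the power $p$. We call

(1.6) $$\Omega=p^{\,n/T}$$

the guaranteed *order per $n$ evaluations*. Concatenating cycles does not change $\Omega$. Every step takes at least one gradient, so an $n$-step quadratic theorem guarantees at most $\Omega=2$.

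Larger values are known when about $n^2$ numbers are stored. Ritter [7] obtained $(n+1)$-step cubic convergence by reusing $n$ consecutive conjugate directions. Shamanskii's reuse of a difference Jacobian, as optimized by Brent [8], gives $\Omega$ of the order of $n/\ln n$. We know of no earlier guarantee of $\Omega$ bounded away from 2, as $n$ grows, with a bounded number of stored vectors.

Our main result is the following. For any integers $p\ge2$ and $1\le\ell\le n$, we construct a deterministic algorithm which, under (1.2) and (1.3), converges from every starting point. Each of its cycles $z_\nu\mapsto z_{\nu+1}$ eventually satisfies

(1.7) $$\|z_{\nu+1}-\hat z\|\le q\|z_\nu-\hat z\|^{p}.$$

Such a cycle contains at most $n$ Polak-Ribière steps, takes at most $n+1+2\ell(p-2)$ gradient evaluations in all, and stores $O(n/\ell+p)$ vectors. Arithmetic is exact, as in [1]. We assume nothing about the multiplicities of the eigenvalues of $H(\hat z)$ or about the independence of the search directions. Two consequences are:

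- For $0<\delta\le1$ and $n\ge2p/\delta$, order $p$ is reached in $(1+\delta)n$ evaluations with $O(p/\delta)$ vectors.
- For $3\le k\le n$, one obtains $\Omega\ge k/(16\ln k)$ with $O(k)$ vectors.

These statements concern a modification of (1.4). We keep every $\ell$-th gradient and direction as a checkpoint, and after each reinitialization we use the checkpoints to minimize again over all earlier directions, at a cost of about $2\ell$ evaluations.

The ingredients have the following sources. Running conjugate gradients on gradient differences is the discrete Newton method of O'Leary [9]. Preserving conjugacy across a restart by means of the last direction goes back to Beale [10], and was developed for successive linear systems by Erhel and Guyomarc'h [11]. Representing a Krylov basis by every $\ell$-th vector, and applying it by a power pass and a Horner pass, is the device of Neuenhofen and Groß [12] for linear systems; a related block representation appears in [13]. Our contribution is to combine these ideas into a nonlinear method and prove (1.7). The main difficulty is that Hessian products are inexact and the recurrences may come arbitrarily close to breakdown. We must show that the runs of one cycle nevertheless take no more than $n$ steps together.

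Section 2 states the algorithm and proves its convergence in Theorem (2.12). Section 3 proves (1.7) in Theorems (3.2) and (3.13). Section 4 shows, in Theorem (4.2), that for exact linear solves by semialgebraic procedures our exchange of storage for evaluations is optimal up to a constant factor.

## 2. A CONVERGENT CHECKPOINTED IMPLEMENTATION OF THE POLAK-RIBIÈRE ALGORITHM

Fix integers $p\ge2$ and $1\le\ell\le n$. Given a base point $z$ and a length $\tau>0$, put $D(0)=0$ and

(2.1) $$D(x)=\frac{\|x\|}{\tau}\Big[\nabla f\Big(z+\tau\frac{x}{\|x\|}\Big)-\nabla f(z)\Big],\qquad x\ne0.$$

Once $\nabla f(z)$ is known, each value of $D$ costs one gradient evaluation. By (1.2),

(2.2) $$\|D(x)\|\le M\|x\|,\qquad\langle D(x),x\rangle\ge m\|x\|^2.$$

A cycle consists of $p-1$ *stages*. Each stage solves a system $H(z)x=b$ approximately, with the same base point $z$. The index $i$ counts directions through the whole cycle, and $r$ counts those of the current stage. The set $E$ contains the last index of each completed stage that produced a direction. The replay $R(b)$ is defined in (2.8).

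(2.3) **The Cycle.** The data are $z$ and $\nabla f(z)\neq 0$.

*Step 0:* Put $\varepsilon=\|\nabla f(z)\|$, $\tau=\varepsilon^p$, $w=z$, $s=1$, $i=0$, $E=\emptyset$.

*Step 1:* Put $b=-\nabla f(w)/\|\nabla f(w)\|$. Put $x=0$ if $i=0$, and $x=R(b)$ otherwise. Put $g=b-D(x)$ and $r=0$.

*Step 2:* If $\|g\|\le\varepsilon$, go to Step 6. Otherwise, if $i=n$, report failure and stop. Otherwise increase $i$ by one and put $g_i=g$.

*Step 3:* Put $\gamma_i=0$ if $r=0$, and $\gamma_i=\langle g_i-g_{i-1},g_i\rangle/\|g_{i-1}\|^2$ otherwise. Put

(2.4) $$h_i=g_i+\gamma_ih_{i-1}-\sum_{e\in E}\mu_{ie}u_e,\qquad \mu_{ie}=\langle g_i,y_e\rangle/a_e,$$

the second term being absent when $r=0$. If $h_i=0$, report failure and stop.

*Step 4:* Put

(2.5) $$u_i=h_i/\|h_i\|,\quad y_i=D(u_i),\quad a_i=\langle u_i,y_i\rangle,\quad\sigma_i=\langle g_i,u_i\rangle/a_i.$$

Replace $x$ by $x+\sigma_iu_i$, and put $g=g_i-\sigma_iy_i$.

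*Step 5:* Record the scalars $\gamma_i,\mu_{ie},\|h_i\|,a_i,\sigma_i$. If $\ell$ divides $r$, call $i$ a *checkpoint* and store $g_i,h_i$. Increase $r$ by one and go to Step 2.

*Step 6:* If $r>0$, add $i$ to $E$ and store $u_i,y_i$. Replace $w$ by $w+\|\nabla f(w)\|x$ and evaluate the gradient there. If it vanishes, or if $s=p-1$, return $w$. Otherwise increase $s$ by one and go to Step 1. □

Indexed vectors not explicitly stored are discarded once the next direction has been formed. When $f$ is quadratic, the first stage is a rescaled copy of (1.4).

(2.6) **Definition:** At the start of a stage, let $v_1,\dots,v_K$ list the vectors $g_c,h_c$ for all checkpoints $c$ and the vectors $u_e$ for $e\in E$. For a $K$-tuple $X$ of polynomials in a variable $\xi$, let $X_{\alpha d}$ be the coefficient of $\xi^d$ in its $\alpha$-th component. For a matrix $A$, write
$$X[A]=\sum_{\alpha,d}X_{\alpha d}A^dv_\alpha.$$
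Let $\mathbf 1(v_\alpha)$ be the tuple whose $\alpha$-th component is 1 and whose other components vanish.

To each existing index $i$ we attach tuples $P_i$, $Q_i$ and $U_i=Q_i/\|h_i\|$. If $i$ is a checkpoint, put $P_i=\mathbf 1(g_i)$ and $Q_i=\mathbf 1(h_i)$. Otherwise put

(2.7) $$P_i=P_{i-1}-\sigma_{i-1}\,\xi\,U_{i-1},\qquad Q_i=P_i+\gamma_iQ_{i-1}-\sum_e\mu_{ie}\mathbf 1(u_e),$$

where the sum has the range that it had in (2.4). □

Thus (2.7) repeats Steps 3 and 4 symbolically, with multiplication by $\xi$ in place of $D$. It uses only the recorded scalars. The degree is zero at a checkpoint and rises by at most one with each index, so all degrees are less than $\ell$.

(2.8) **The Replay $R(b)$.**

*Step 1:* Generate $b_0=b$ and $b_d=D(b_{d-1})$ for $d=1,\dots,\ell-1$. Keep only the numbers $\beta_{\alpha d}=\langle v_\alpha,b_d\rangle$, $0\le d<\ell$.

*Step 2:* Generate the tuples $U_i$ in succession, and accumulate
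$$X=\sum_i\pi_iU_i,\qquad\text{where}\quad \pi_i=\frac1{a_i}\sum_{\alpha,d}(U_i)_{\alpha d}\,\beta_{\alpha d}.$$

*Step 3:* Put $x_\ell=0$ and $x_d=D(x_{d+1})+\sum_\alpha X_{\alpha d}v_\alpha$ for $d=\ell-1,\dots,0$. Return $R(b)=x_0$. □

(2.9) **Lemma:** A cycle uses at most

(2.10) $$T=n+1+2\ell(p-2)$$

gradient evaluations and no function values. For an absolute constant $C$, it stores at most $Cn(n/\ell+p)$ numbers and performs at most $Cn(n/\ell+p)T$ arithmetic operations, square roots included.

**Proof:** Step 4 of (2.3) is executed at most $n$ times, and Step 6 at most $p-1$ times. There are at most $p-2$ replays. Each takes at most $2\ell-2$ evaluations and is followed by one more for $D(x)$. These counts add up to (2.10).

There are at most $n/\ell+p$ checkpoints, so $K\le2n/\ell+3p$. At most $p+2$ scalars are recorded for each index. A replay holds a fixed number of working vectors and a fixed number of arrays with $K\ell\le Kn$ entries. This gives the storage bound.

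One pass through Steps 3 to 5 of (2.3) costs $O(np)$ operations. Each $P_i$ and $Q_i$ has at most $p$ nonzero components, so a replay costs $O(nK\ell+np\ell)$ operations. Summation gives the last bound. □

To obtain convergence from an arbitrary point, we add a standard safeguard based on the gradient method of Armijo [14].

(2.11) **The Checkpointed Polak-Ribière Algorithm.**

*Step 0:* Choose $z_0$ and put $\nu=0$.

*Step 1:* Stop if $\nabla f(z_\nu)=0$. Otherwise run (2.3) from $z=z_\nu$. If it returns a point $w$ with $\|\nabla f(w)\|\le\frac12\|\nabla f(z_\nu)\|$, go to Step 3.

*Step 2:* Put $w=z_\nu$. Until $\|\nabla f(w)\|\le\frac12\|\nabla f(z_\nu)\|$, replace $w$ by $w-\lambda\nabla f(w)$, where $\lambda$ is the first of $1,\frac12,\frac14,\dots$ that lowers $f$ by at least $\frac\lambda2\|\nabla f(w)\|^2$.

*Step 3:* Put $z_{\nu+1}=w$, increase $\nu$ by one, and go to Step 1. □

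(2.12) **Theorem:** Under (1.2), every iteration of (2.11) is finite. Either the algorithm stops at $\hat z$, or $z_\nu\to\hat z$.

**Proof:** Step 1 is finite by Lemma (2.9). In Step 2, every $\lambda\le1/M$ passes the test. Each replacement therefore lowers $f$ by at least $\frac18\min\{1,1/(2M)\}\|\nabla f(z_\nu)\|^2$. Since $f$ is bounded below, Step 2 is finite. Finally,
$$m\|z_\nu-\hat z\|\le\|\nabla f(z_\nu)\|\le2^{-\nu}\|\nabla f(z_0)\|.\qquad\square$$

## 3. THE ORDER OF CONVERGENCE OF THE CHECKPOINTED IMPLEMENTATION

Throughout this section, (1.2) and (1.3) hold. We consider one cycle and write $A=H(z)$ and $\kappa=M/m$.

**Notation:** In the error estimates, constants in $O(\cdot)$ depend only on $n,p,m,M,L$. "Small $\varepsilon$" means that $\varepsilon$ lies below a threshold in $(0,1)$ depending on these quantities and on $\rho$. When a lemma has $O(\cdot)$ in its hypotheses, its constants and threshold may also depend on the constants there. All inductions have length bounded in terms of $n$ and $p$, so constants are enlarged only a bounded number of times.

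Since $\|z-\hat z\|\le\varepsilon/m$, it follows from (1.3) and (2.1) that, for small $\varepsilon$,

(3.1) $$\|D(x)-Ax\|\le\tfrac12L\tau\|x\|\quad\text{for all }x.$$

We first reduce (1.7) to a statement about the linear systems treated in the stages.

(3.2) **Theorem:** Suppose that, for small $\varepsilon$, the cycle does not fail and every stage reaches Step 6 with

(3.3) $$\|b-Ax\|=O(\varepsilon).$$

Then, for small $\varepsilon$, the returned point satisfies $\|\nabla f(w)\|=O(\varepsilon^p)$ and $\|w-\hat z\|=O(\|z-\hat z\|^p)$.

**Proof:** Consider a stage that begins with $\eta=\|\nabla f(w)\|\le\varepsilon$, as the first one does. Both $w$ and $z$ lie within $\varepsilon/m$ of $\hat z$, and (3.3) gives $x=O(1)$. On the segment from $w$ to $w+\eta x$ the Hessian is therefore $A+O(\varepsilon)$. Hence
$$\nabla f(w+\eta x)=-\eta b+\eta Ax+O(\varepsilon\eta)=O(\varepsilon\eta).$$
For small $\varepsilon$ the new gradient again has norm at most $\varepsilon$. After $p-1$ stages, or an earlier return at $\hat z$, we have $\|\nabla f(w)\|=O(\varepsilon^p)$. The second assertion follows from $m\|w-\hat z\|\le\|\nabla f(w)\|$ and $\varepsilon\le M\|z-\hat z\|$. □

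Three lemmas are needed to verify the hypothesis. They hold for arbitrary unit vectors $b$ in Step 1.

(3.4) **Lemma:** For every index $i$ generated in the cycle:

(a) $|\sigma_i|\le\|g_i\|/m$ whenever $\sigma_i$ is defined, and $\|g_i\|=O(\|g_j\|)$ if $j\le i$ belongs to the same stage.

(b) $\gamma_i=O(1)$, $\mu_{ie}=O(\|g_i\|)$ and $\|h_i\|=O(\|g_i\|)$.

(c) $h_i-g_i$ is a linear combination of $u_1,\dots,u_{i-1}$ with coefficients $O(\|g_i\|)$. If $h_i\neq0$, then $g_i$ is a linear combination of $u_1,\dots,u_i$ with coefficients $O(\|g_i\|)$.

**Proof:** By (2.2), $a_i\ge m$ and $\|y_i\|\le M$. Thus $|\sigma_i|\le\|g_i\|/m$ and $|\mu_{ie}|\le\kappa\|g_i\|$. If $i$ is not the first index of its stage, then $\|g_i-g_{i-1}\|\le\kappa\|g_{i-1}\|$. This proves (a). It also gives
$$|\gamma_i|\le\kappa\frac{\|g_i\|}{\|g_{i-1}\|}\le\kappa(1+\kappa),\qquad \frac{\|h_i\|}{\|g_i\|}\le1+p\kappa+\kappa\frac{\|h_{i-1}\|}{\|g_{i-1}\|}.$$
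For the first index of a stage the last term is absent, so (b) follows by induction. The same estimates give $|\gamma_i|\,\|h_{i-1}\|=O(\|g_i\|)$, and (c) follows from (2.4). □

(3.5) **Definition:** An index $i$ is *regular* if
$$\varepsilon<\|g_i\|=O(1),\qquad\|h_i\|\ge\tfrac12\|g_i\|,\qquad\sigma_i>0,\qquad\|g_i\|/\sigma_i=O(1).\qquad\square$$

(3.6) **Lemma:** Let $\varepsilon$ be small, and suppose that all indices existing at the start of a stage are regular. Then

(3.7) $$R(b)=\sum_i\frac{\langle b,u_i\rangle}{a_i}\,u_i+O(\tau/\varepsilon).$$

**Proof:** By regularity and Lemma (3.4), the stored vectors $v_\alpha$ and the scalars $\sigma_i/\|h_i\|$, $\gamma_i$, $\mu_{ie}$ are all $O(1)$. By (2.7), the coefficients of $P_i$ and $Q_i$ are then $O(1)$.

The differences $g_i-P_i[A]$ and $h_i-Q_i[A]$ vanish at a checkpoint. At any other index,
$$g_i-P_i[A]=g_{i-1}-P_{i-1}[A]-\frac{\sigma_{i-1}}{\|h_{i-1}\|}A\big(h_{i-1}-Q_{i-1}[A]\big)-\sigma_{i-1}(y_{i-1}-Au_{i-1}),$$
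$$h_i-Q_i[A]=g_i-P_i[A]+\gamma_i\big(h_{i-1}-Q_{i-1}[A]\big).$$
By (3.1) and induction, both differences are $O(\tau)$. Since $\|h_i\|>\varepsilon/2$, the coefficients of $U_i$ are $O(1/\varepsilon)$, and
$$U_i[A]=u_i+O(\tau/\varepsilon).$$

Next, (3.1) gives $b_d=A^db+O(\tau)$. Since $A$ is symmetric, $\beta_{\alpha d}=\langle A^dv_\alpha,b\rangle+O(\tau)$. Therefore
$$a_i\pi_i=\langle U_i[A],b\rangle+O(\tau/\varepsilon)=\langle u_i,b\rangle+O(\tau/\varepsilon).$$
In particular $\pi_i=O(1)$. The coefficients of $X$ are thus $O(1/\varepsilon)$, and $X[A]$ has the form of the right side of (3.7).

Step 3 of (2.8) is Horner's rule for $X[A]$, with $D$ in place of $A$. Its vectors $x_d$ are $O(1/\varepsilon)$, so each use of $D$ introduces an error $O(\tau/\varepsilon)$. Hence $x_0=X[A]+O(\tau/\varepsilon)$. □

The next lemma carries error terms through the classical orthogonality argument for conjugate gradients. It shows that a whole stage loses only one factor of $\varepsilon$ in the accuracy of the conjugacy relations, however many of its steps come close to breakdown.

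(3.8) **Lemma:** Let $\tau\le\theta\le\varepsilon^2$. Suppose that the indices existing at the start of a stage are regular and satisfy $\langle u_i,Au_j\rangle=O(\theta)$ for $i\ne j$. Suppose also that Step 1 produces a vector $g=O(1)$ with $\langle g,u_j\rangle=O(\theta)$ for all existing $j$. Then, for small $\varepsilon$, the stage reaches Step 6 without failure, its new indices are regular, and all indices then existing satisfy

(3.9) $$\langle u_i,Au_j\rangle=O(\theta/\varepsilon),\qquad i\ne j.$$

**Proof:** We show by induction that, at every entry to Step 2,

(3.10) $$\langle g,u_j\rangle=O(\theta)\quad\text{for all existing }j,$$

and that every new index $i$ is regular and satisfies

(3.11) $$\langle h_i,Au_j\rangle=O(\theta)\quad\text{for all }j<i.$$

At the first entry, (3.10) is a hypothesis. Suppose that the assertions hold so far and that Step 2 creates the index $i$. Then $\langle g_i,u_j\rangle=O(\theta)$ for $j<i$.

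*Regularity.* We have $\|g_i\|>\varepsilon$ by Step 2, and $g_i=O(1)$ by Lemma (3.4)(a). Part (c) of that lemma gives

(3.12) $$\langle g_i,h_i\rangle=\|g_i\|^2+O(\theta\|g_i\|).$$

Since $\theta\le\varepsilon^2<\varepsilon\|g_i\|$, the right side is at least $\frac12\|g_i\|^2$ for small $\varepsilon$. Hence $\|h_i\|\ge\frac12\|g_i\|$, so Step 3 does not fail. Also $\sigma_i\ge\|g_i\|^2/(2M\|h_i\|)$. By Lemma (3.4)(b), $i$ is regular.

*Proof of (3.11).* Fix $j<i$. If $j\notin E$, then $j+1$ belongs to the same stage as $j$, and $\sigma_jy_j=g_j-g_{j+1}$. There are three cases.

(i) Let $j\in E$. By (3.1), $\langle g_i-\mu_{ij}u_j,Au_j\rangle=O(\tau)$. For $e\in E$ with $e\neq j$, the hypothesis gives $\mu_{ie}\langle u_e,Au_j\rangle=O(\theta)$. If $\gamma_i\neq0$, then $i-1$ belongs to the current stage and $j<i-1$, so $\gamma_i\langle h_{i-1},Au_j\rangle=O(\theta)$ by (3.11) for $i-1$. By (2.4), these estimates give (3.11).

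(ii) Let $j\notin E$ and $j+1<i$. By Lemma (3.4), $g_j-g_{j+1}$ is a combination of $u_1,\dots,u_{j+1}$ with coefficients $O(\|g_j\|)$. Since $j$ is regular,
$$\langle g_i,Au_j\rangle=\sigma_j^{-1}\langle g_i,g_j-g_{j+1}\rangle+O(\tau)=O(\theta).$$
The term containing $\gamma_i$ is treated as in (i). It remains to bound $\mu_{ie}\langle u_e,Au_j\rangle$ for $e\in E$. If $j$ belongs to an earlier stage, this is $O(\theta)$ by hypothesis. If $j$ belongs to the current stage, then (3.11) for $j$ gives $\langle u_e,Au_j\rangle=O(\theta/\|g_j\|)$, while $\mu_{ie}=O(\|g_i\|)=O(\|g_j\|)$. The product is again $O(\theta)$.

(iii) Let $j\notin E$ and $j+1=i$. The choice of $\sigma_j$ gives $\langle h_j,g_i\rangle=0$, and the Polak-Ribière formula gives $\langle g_i,g_j-g_i\rangle=-\gamma_i\|g_j\|^2$. Therefore
$$\sigma_j\langle h_i,y_j\rangle=\gamma_i\big(\langle h_j,g_j\rangle-\|g_j\|^2\big)-\sum_{e\in E}\mu_{ie}\langle u_e,g_j-g_i\rangle=O(\theta\|g_j\|).$$
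Here we used (3.12) for $j$, and (3.10) for $g_j$ and $g_i$. Dividing by $\sigma_j$ and applying (3.1), we obtain (3.11).

*The next entry to Step 2.* The new vector $g=g_i-\sigma_iy_i$ is orthogonal to $u_i$. For $j<i$,
$$\langle g,u_j\rangle=\langle g_i,u_j\rangle-\frac{\sigma_i}{\|h_i\|}\langle h_i,Au_j\rangle+O(\tau)=O(\theta),$$
because $\sigma_i/\|h_i\|\le2/m$. This completes the induction. Dividing (3.11) by $\|h_i\|>\varepsilon/2$ gives (3.9).

It remains to exclude failure in Step 2. Suppose that this step is entered with $i=n$, and let $V$ be the square matrix with columns $u_1,\dots,u_n$. The diagonal entries of $V^TAV$ are at least $m$, and by (3.9) its other entries are $O(\varepsilon)$. For small $\varepsilon$, every eigenvalue of $V^TV$ is therefore at least $1/(2\kappa)$. By (3.10),
$$\|g\|\le\sqrt{2\kappa}\,\|V^Tg\|=O(\theta)=O(\varepsilon^2).$$
Thus $\|g\|\le\varepsilon$ for small $\varepsilon$, and the stage passes to Step 6. □

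We can now prove the main theorem.

(3.13) **Theorem:** Let (1.2) and (1.3) hold, and let $p\ge2$ and $1\le\ell\le n$ be integers. There are $q<\infty$ and $\varepsilon_0>0$, depending only on $n,p,m,M,L,\rho$, with the following property. Whenever $0<\|\nabla f(z_\nu)\|\le\varepsilon_0$, algorithm (2.11) accepts the point returned by the cycle, and
$$\|z_{\nu+1}-\hat z\|\le q\|z_\nu-\hat z\|^p.$$
Such an iteration takes at most $n$ Polak-Ribière steps and at most $n+1+2\ell(p-2)$ gradient evaluations, with the storage given in Lemma (2.9). For every $z_0$, either the algorithm stops at $\hat z$ or these conclusions hold for all large $\nu$.

**Proof:** For $s=1,\dots,p-1$, put $\theta_s=\tau/\varepsilon^{s-1}$, so that $\tau\le\theta_s\le\varepsilon^2$. We claim that, for small $\varepsilon$, stage $s$ satisfies the hypotheses of Lemma (3.8) with $\theta=\theta_s$, and that its Step 1 produces $x=O(1)$.

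For $s=1$ there are no earlier indices, $x=0$ and $g=b$, so the claim holds. Let $s\ge2$ and assume the claim for $s-1$. By Lemma (3.8), all indices existing at the start of stage $s$ are regular, and
$$\langle u_i,Au_j\rangle=O(\theta_{s-1}/\varepsilon)=O(\theta_s),\qquad i\ne j.$$
Lemma (3.6) applies, and $\tau/\varepsilon\le\theta_s$. Hence $x=R(b)$ and $g=b-D(x)$ are $O(1)$. Since $\langle Au_j,u_j\rangle=a_j+O(\tau)$, we also have
$$\langle g,u_j\rangle=\langle b,u_j\rangle-\sum_i\frac{\langle b,u_i\rangle}{a_i}\langle Au_i,u_j\rangle+O(\theta_s)=O(\theta_s).$$
This proves the claim. By Lemma (3.8), the cycle does not fail.

After Step 1 of any stage, $g-(b-Ax)=O(\tau)$ by (3.1). Each execution of Step 4 changes this difference by $\sigma_i(Au_i-y_i)=O(\tau)$. At Step 6 we therefore have $\|b-Ax\|\le\varepsilon+O(\tau)$, which is (3.3).

Theorem (3.2) now gives the error estimate. It also gives $\|\nabla f(w)\|=O(\varepsilon^p)\le\varepsilon/2$ for small $\varepsilon$, so $w$ is accepted. The remaining statements follow from Lemma (2.9) and Theorem (2.12). □

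For $p=2$ there is no replay, and we recover the rate in Theorem (1.5). For $p=9$, $n\ge15$ and $\ell=\lfloor(n-1)/14\rfloor$, we obtain order 9 in at most $2n$ evaluations. An $n$-step quadratic theorem guarantees at most order 4 for that cost.

(3.14) **Corollary:** Let (1.2) and (1.3) hold. There is an absolute constant $C$ for which the following are true of (2.11) near $\hat z$.

(a) Let $p\ge2$, $0<\delta\le1$ and $n\ge2p/\delta$. For a suitable $\ell$, each iteration has order $p$, takes at most $(1+\delta)n$ gradient evaluations, and stores at most $C(p/\delta)n$ numbers.

(b) Let $3\le k\le n$. For suitable $p$ and $\ell$, the algorithm stores at most $Ckn$ numbers and has $\Omega\ge k/(16\ln k)$.

**Proof:** For (a), take $\ell=\lfloor\delta n/(2p)\rfloor$. Then $T\le n+2\ell p\le(1+\delta)n$ and $n/\ell\le4p/\delta$.

For (b), take $\ell=\lceil n/k\rceil\le2n/k$ and $p=2+\lfloor k/(4\ln k)\rfloor\le k$. Then $n/\ell+p\le2k$ and $T/n\le1+1/n+1/\ln k$. Consequently,
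$$\Omega\ge p^{\,1-1/n-1/\ln k}\ge p\,e^{-1-(\ln k)/k}\ge p\,e^{-1-1/e}\ge\frac p4\ge\frac{k}{16\ln k}.\qquad\square$$

At $k=n$, part (b) agrees up to a constant factor with the order of the full-storage methods in [8].

## 4. A LOWER BOUND ON THE COST OF A REPLAY

Suppose that the products $D(x)=Ax$ are exact and the threshold in Step 2 is zero. If $b,Ab,\dots,A^{n-1}b$ are independent for the first right side $b$, the first stage produces $n$ conjugate directions. The calculation in Lemma (3.6) then has no error terms, and $R=A^{-1}$. Thus, on an open set of matrices, $O(n^2/\ell)$ stored numbers suffice to solve every further system with $2\ell-2$ products.

We show that this exchange is optimal up to a constant factor. The proof adapts the encoding argument used by Yao [15] for inverting permutations, with dimension in place of cardinality.

(4.1) **Definition:** Let $\mathcal A$ be a nonempty open set of symmetric positive definite $n\times n$ matrices. A *solution scheme with $S$ registers and $t$ products* consists of an arbitrary map $\Sigma:\mathcal A\to\mathbb R^S$ and semialgebraic maps $\varphi_1,\dots,\varphi_{t+1}$ such that, for every $A\in\mathcal A$ and $b\in\mathbb R^n$, the vectors
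$$x_j=\varphi_j\big(\Sigma(A),b,Ax_1,\dots,Ax_{j-1}\big),\qquad j=1,\dots,t+1,$$
satisfy $Ax_{t+1}=b$. □

Any map computed by a bounded number of arithmetic operations, square roots and comparisons is semialgebraic. We use the fact that the image of a semialgebraic subset of $\mathbb R^d$ under a semialgebraic map has dimension at most $d$ [16, Sec. 2.8].

(4.2) **Theorem:** Every solution scheme satisfies $(2S+n)(t+1)\ge n^2$.

**Proof:** Given $A\in\mathcal A$, we construct a basis $w_1,\dots,w_n$. Write $W_i$ for the span of its first $i$ members, with $W_0=\{0\}$, and $W$ for the span of the members constructed so far.

While $W\ne\mathbb R^n$, let $b$ be the first coordinate vector outside $AW$ and run the scheme for $b$. Whenever one of $x_1,\dots,x_{t+1}$ lies outside the current $W$, append it to the basis. End the run as soon as $b\in AW$, and call the index of the vector just appended a *hit*. Every run has a hit, because $Ax_{t+1}=b$. The hits $i_1<i_2<\cdots$ satisfy $i_c\le c(t+1)$, and the last of them equals $n$.

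We encode $A$ by $\Sigma(A)$, the set of hits, and the following real numbers.

If $i$ is not a hit, record the $n-i+1$ coordinates of the projection of $Aw_i$ on $W_{i-1}^\perp$. For this purpose use the orthonormal basis of $W_{i-1}^\perp$ obtained from the projected coordinate vectors by the Gram-Schmidt process. The projection of $Aw_i$ on $W_{i-1}$ is already determined, since $\langle Aw_i,w_j\rangle=\langle w_i,Aw_j\rangle$ for $j<i$.

If $i$ is a hit, then $b\in AW_i\setminus AW_{i-1}$. Hence $Aw_i=\beta b+Aw$ for some scalar $\beta$ and some $w\in W_{i-1}$. Record only $\beta$. The equations
$$\langle w,Aw_j\rangle=\langle w_i,Aw_j\rangle-\beta\langle b,w_j\rangle,\qquad j<i,$$
determine $w$, because $A$ is positive definite. They therefore determine $Aw_i$.

From this code one can repeat the entire construction. Products with vectors in the current $W$ follow by linearity, and the other products are recovered as just described. At the end, $A$ is known on a basis.

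Put $N=n(n+1)/2$. For a fixed set of hits, the decoding is a semialgebraic map of $S+N-\sum_c(n-i_c)$ real variables. The images of finitely many such maps cover $\mathcal A$, which is open in a space of dimension $N$. For at least one set of hits that occurs, we must therefore have
$$S\ge\sum_c(n-i_c)\ge\sum_{c\ge1}\max\{0,\,n-c(t+1)\}\ge\frac{n^2}{2(t+1)}-\frac n2.$$
The last inequality holds because the trapezoidal rule overestimates the integral of the convex function $c\mapsto\max\{0,n-c(t+1)\}$ over $[0,\infty)$. □

## Conclusion

The exponent 2 in the $n$-step convergence theorem is not forced by linear storage. For strongly convex functions with a bounded Hessian that is Lipschitz near the minimizer, the checkpointed algorithm attains any fixed order $p$ in $(1+\delta)n$ gradient evaluations once $n\ge2p/\delta$. The number of stored vectors is independent of $n$, and no nondegeneracy assumption on the directions is needed.

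The analysis is asymptotic and assumes exact arithmetic. The constants in Section 3 may grow rapidly with $n$, and the bound (3.1) would survive rounding only if gradients were accurate to about $\tau^2$. We have made no numerical tests. Theorem (4.2) concerns exact linear solves only. It leaves open whether $k/\ln k$ is the best order per $n$ evaluations that a nonlinear method can achieve with $O(k)$ vectors.
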